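# Unsupervised Risk Estimation without Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt & Liang (2016a) proved that if the input consists of three conditionally independent views, then the risk of a classifier can be estimated from unlabeled data, up to a relabeling of the classes. Their proof recovers the parameters of a mixture model by tensor decomposition, and imports the perturbation theory for that step. We give a short, self-contained proof that recovers no parameters. Instead, we express the risk through a semidefinite program whose objective is an explicit function of the moments and whose constraints do not depend on the data. The program is exact by Birkhoff's theorem and stable by Cauchy–Schwarz. The hypotheses are unchanged, the estimator is deterministic and runs in polynomial time, and the polynomial in the sample complexity becomes explicit.

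## 1. Introduction

In *unsupervised risk estimation*, one is given a classifier and unlabeled samples from a test distribution $p^*$, and asked for the classifier's expected loss. The main theorem of Steinhardt & Liang (2016a, Theorem 2.2) solves this problem under a 3-view assumption: the risk, minimized over permutations of the $k$ classes, can be estimated from polynomially many samples. This quantity is a single number, but their proof reaches it by estimating every class probability and every class-conditional mean score. Can we estimate the number directly?

We show that we can, and that doing so removes most of the proof. The original argument rests on Theorem 7 of Anandkumar et al. (2012a). That result contracts a moment tensor in a random direction, shows that the resulting matrix has separated eigenvalues, and bounds the perturbation of its eigenvectors. One must then align the components across views and solve for the class probabilities before computing a maximum-weight matching.

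The other routes we know of also recover the components. Stable versions of Jennrich's algorithm (Bhaskara et al., 2014a) and its whitened form (Hsu & Kakade, 2013) still need random contractions, eigenvalue gaps and eigenvector perturbation. The tensor power method (Anandkumar et al., 2014) needs an analysis of restarts and deflation, and Bhaskara et al. (2014b) need a robust form of Kruskal's uniqueness theorem.

Our proof uses none of these steps. The *value* of a matching problem can be computed even when its weights are given only as the eigenvalues of $k$ symmetric matrices in an unknown common orthonormal basis. Moreover, this value is Lipschitz in the matrices, whether or not their eigenvalues are separated. It therefore suffices to write such matrices in terms of unlabeled moments.

The ingredients have appeared elsewhere. Our semidefinite program is the square case of one studied by Gilman et al. (2025). Building on Bolla et al. (1998), they note that it becomes an assignment problem for jointly diagonalizable matrices; this use of Birkhoff's theorem goes back to Hoffman & Wielandt (1953). The matrices $K_v$ below are the view symmetrization of Anandkumar et al. (2012b; 2014), and the $B_i$ are the observable operators of Chang (1996) and Anandkumar et al. (2012a). Whitening is standard, although we whiten with Hermite's trace form (see Pedersen et al., 1993) in place of a second moment. Hsu et al. (2012) bypass parameter recovery in a similar spirit for hidden Markov models, and our final median step is also used in the original proof. To our knowledge, combining these ideas to estimate the risk is new.

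The argument has three parts:

- **Matching:** the risk is determined by a Lipschitz function of a $k\times k\times k$ tensor that we only need up to an orthogonal change of basis (Lemma 2.2).
- **Moments:** explicit linear maps bring the class means of all three views close to a common orthonormal basis (Lemma 3.1).
- **Risk estimation:** a variance bound and a median then give the theorem, with an explicit sample complexity (Theorem 2.3).

## 2. Framework and Estimation Algorithm

We keep the setting of Steinhardt & Liang (2016a). A pair $(x,y)$ is drawn from $p^*$, with $y\in\{1,\dots,k\}$, and we observe $m$ independent copies of $x$ alone. The model $\theta$ is fixed, so we write its loss as $L(x,y)$.

**Assumption 2.1** (3-view). *The input is a triple $x=(x_1,x_2,x_3)$ whose parts are independent given $y$, and there are functions $A,f_1,f_2,f_3$ with $L(x,y)=A(x)-\sum_{v=1}^3 f_v(x_v,y)$.*

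Let $h_v=(f_v(x_v,i))_{i=1}^k$ be the score vector of view $v$, and let $M_v$ be the $k\times k$ matrix whose $j$th column is $\mathbb E[h_v\mid y=j]$. Put $\pi_j=p^*(y=j)$ and $D=\operatorname{diag}(\pi)$. Our target is the *optimistic risk*, which by conditioning on $y$ satisfies

$$
\tilde R\overset{\rm def}{=}\min_{\sigma\in \mathrm{Sym}(k)}\mathbb E[L(x,\sigma(y))]
=\mathbb E[A]-\max_{\sigma\in\mathrm{Sym}(k)}\sum_{j=1}^k X_{\sigma(j),j},
\qquad X\overset{\rm def}{=}(M_1+M_2+M_3)D. \tag{1}
$$

The sample complexity depends on the same three quantities as in the original theorem:

$$
\pi_{\min}=\min_j\pi_j,\qquad 
\lambda=\min_v\sigma_k(M_v),\qquad
\tau^2=\max\Big(\max_{j,v}\mathbb E[\|h_v\|_2^2\mid y=j],\ \mathbb E[A^2]\Big).
$$

Here $\sigma_k$ is the smallest singular value. We take $\pi_{\min},\lambda>0$ and $\tau<\infty$, since the theorem is otherwise vacuous. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the entrywise Euclidean norm and inner product. A $k\times k\times k$ tensor $C$ is identified with its list of slices $(C_1,\dots,C_k)$ along the first axis. View indices are taken modulo 3.

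**Matching in an unknown basis.** For an orthogonal matrix $U$ with columns $u_1,\dots,u_k$, define

$$
C^U=\sum_{v=1}^3\sum_{j=1}^k\pi_j\,(M_ve_j)\otimes u_j\otimes u_j,
\qquad\text{so that}\qquad C^U_i=\sum_{j=1}^kX_{ij}\,u_ju_j^\top. \tag{2}
$$

The eigenvalues of the $i$th slice are thus the entries in the $i$th row of $X$. For any tensor $C$, let

$$
\Phi(C)=\max\Big\{\sum_{i=1}^k\langle C_i,Q_i\rangle\ :\ Q_i=Q_i^\top\succeq0,\ \ \operatorname{tr}Q_i=1,\ \ \sum_{i=1}^kQ_i=I\Big\}. \tag{3}
$$

This program evaluates the matching in (1) without being told $U$:

**Lemma 2.2.** *(a) For every orthogonal $U$, we have $\tilde R=\mathbb E[A]-\Phi(C^U)$.*

*(b) For all tensors $C,C'$, we have $|\Phi(C)-\Phi(C')|\le\sqrt k\,\|C-C'\|_F$.*

**Building the tensor.** We now want to approximate $C^U$ for some $U$. Let $\hat{\mathbb E}$ denote the average over a batch of samples, and let $P_{vw}=\hat{\mathbb E}[h_vh_w^\top]$ for $v\ne w$. Define

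$$
\begin{gathered}
K_1=I,\qquad K_2=P_{13}P_{23}^{-1},\qquad K_3=P_{12}P_{32}^{-1},\\
B_i=\hat{\mathbb E}[(h_1)_i\,h_2h_3^\top]\,P_{23}^{-1},\qquad G_{il}=\operatorname{tr}(B_iB_l)\qquad(1\le i,l\le k),
\end{gathered} \tag{4}
$$

and then

$$
a_v=G^{-1/2}K_vh_v,\qquad \hat C=\sum_{v=1}^3\hat{\mathbb E}[h_v\otimes a_{v+1}\otimes a_{v+2}]. \tag{5}
$$

To see why this works, suppose the averages were exact. Conditional independence would give $P_{vw}=M_vDM_w^\top$, and hence $K_v=M_1M_v^{-1}$. Likewise $B_i=M_2\operatorname{diag}(M_1^\top e_i)M_2^{-1}$, and hence $G=M_1M_1^\top$. The matrix $U=G^{-1/2}M_1$ would then be orthogonal, with $\mathbb E[a_v\mid y=j]=u_j$ in all three views. One more use of conditional independence gives $\hat C=C^U$.

**Implications.** Together with Lemma 2.2, this suggests the following estimator.

> **Algorithm 1.** Estimating $\tilde R$ from unlabeled samples.
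>
> 1. Split the samples into $b=\lceil8\log(1/\delta)\rceil$ disjoint batches of size $n=\lfloor m/b\rfloor$.
> 2. On each batch, compute $\hat R=\hat{\mathbb E}[A]-\Phi(\hat C)$ from (3)–(5). If $P_{23}$ is singular or $G$ is not positive definite, set $\hat R=0$.
> 3. Output the median of the $b$ values of $\hat R$.

The algorithm needs no knowledge of $\pi_{\min}$, $\lambda$ or $\tau$, and it runs in polynomial time (Section A). Its guarantee is as follows.

**Theorem 2.3.** *There is an absolute constant $c$ such that, under Assumption 2.1 and for all $0<\epsilon,\delta<1$, the output of Algorithm 1 is within $\epsilon$ of $\tilde R$ with probability at least $1-\delta$ whenever*

$$
m\ \ge\ c\cdot\frac{\tau^6}{\pi_{\min}^2\lambda^6}\Big(1+\frac{k^2\tau^2}{\epsilon^2}\Big)\log\frac2\delta. \tag{6}
$$

Since $\epsilon<1$, the right side is at most $\mathrm{poly}(k,\pi_{\min}^{-1},\lambda^{-1},\tau)\cdot\log(2/\delta)/\epsilon^2$. We therefore obtain Theorem 2.2 of Steinhardt & Liang (2016a) in full.

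## 3. Risk Estimation: Proofs

Beyond elementary linear algebra and probability, we use two classical facts:

- A nonnegative square matrix whose rows and columns all sum to 1 is a convex combination of permutation matrices (Birkhoff, 1946).
- The average of $b$ independent $[0,1]$-valued variables exceeds its mean by at least $t>0$ with probability at most $e^{-2bt^2}$ (Hoeffding, 1963).

### Proof of Lemma 2.2

(a) Let $Q$ be feasible in (3), and put $q_{ij}=u_j^\top Q_iu_j\ge0$. Then $\sum_jq_{ij}=\operatorname{tr}Q_i=1$ and $\sum_iq_{ij}=u_j^\top u_j=1$. By (2) and Birkhoff's theorem,

$$
\langle C^U,Q\rangle=\sum_{i,j}X_{ij}q_{ij}\le\max_\sigma\sum_jX_{\sigma(j),j}.
$$

Equality holds at the feasible point $Q_{\sigma(j)}=u_ju_j^\top$ for a maximizing $\sigma$. Now apply (1).

(b) A feasible $Q$ has $\|Q_i\|_F\le\operatorname{tr}Q_i=1$, so $\|Q\|_F\le\sqrt k$. By Cauchy–Schwarz, the two objectives differ by at most $\sqrt k\,\|C-C'\|_F$ at every feasible point, and hence so do their maxima. □

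### Proof of Theorem 2.3

**Changing coordinates.** For the analysis only, put $z_v=M_v^{-1}h_v$, so that $\mathbb E[z_v\mid y=j]=e_j$. Conditional independence gives

$$
\mathbb E[z_vz_w^\top]=D\quad(v\neq w),\qquad 
\mathbb E[z_1\otimes z_2\otimes z_3]=T\overset{\rm def}{=}\sum_j\pi_j\,e_j\otimes e_j\otimes e_j.
$$

Collect all the entries that we need to average into one vector,

$$
Z=\big(z_1z_2^\top,\ z_1z_3^\top,\ z_2z_3^\top,\ z_1\otimes z_2\otimes z_3,\ A/\tau\big).
$$

Set $\rho=\min\big(\frac1{20},\frac{\epsilon}{150k\tau}\big)$, and call a batch *accurate* if $\|\hat{\mathbb E}Z-\mathbb EZ\|_2\le\rho\,\pi_{\min}$. The next lemma, proved at the end of this section, is the finite-sample version of the calculation after (5).

**Lemma 3.1.** *On an accurate batch, $P_{23}$ is invertible and $G$ is positive definite. Moreover, there are matrices $V_1,V_2,V_3$ and an orthogonal matrix $U$ such that $a_v=V_vz_v$ and $\|V_v-U\|\le15\rho$ for each $v$.*

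The matrix $U$ depends on the batch. This is harmless, because Lemma 2.2(a) holds for every $U$.

**An accurate batch gives a good estimate.** Let $\hat T_v=\hat{\mathbb E}[z_v\otimes z_{v+1}\otimes z_{v+2}]$. These three tensors differ only in the order of their axes, and $T$ is symmetric, so $\|\hat T_v-T\|_F\le\rho$. Letting Kronecker products act on tensors axis by axis, (2) and (5) become

$$
\hat C=\sum_v(M_v\otimes V_{v+1}\otimes V_{v+2})\,\hat T_v,\qquad 
C^U=\sum_v(M_v\otimes U\otimes U)\,T.
$$

The columns of $M_v$ have length at most $\tau$ by Jensen's inequality, so $\|M_v\|\le\sqrt k\,\tau$. Also $\|T\|_F=\|\pi\|_2\le1$ and $\|V_v\|\le1+15\rho\le2$. Operator norms multiply under Kronecker products, so

$$
\|V_{v+1}\otimes V_{v+2}-U\otimes U\|\le\|V_{v+1}-U\|\,\|V_{v+2}\|+\|V_{v+2}-U\|\le45\rho .
$$

In each term of $\hat C$, first replace $\hat T_v$ by $T$, and then replace $V_{v+1}\otimes V_{v+2}$ by $U\otimes U$. This gives

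$$
\|\hat C-C^U\|_F\le3\sqrt k\,\tau\,(4\rho+45\rho)=147\sqrt k\,\tau\rho .
$$

By Lemma 2.2,

$$
|\hat R-\tilde R|\le|\hat{\mathbb E}A-\mathbb EA|+\sqrt k\,\|\hat C-C^U\|_F\le148\,k\tau\rho<\epsilon. \tag{7}
$$

**Most batches are accurate.** Let $\kappa=\tau/\lambda$, and note that $\kappa\ge1$ because $\lambda\le\|M_1e_1\|_2\le\tau$. We have $\mathbb E[\|z_v\|_2^2\mid y]\le\kappa^2$, so conditional independence gives

$$
\mathbb E\|Z\|_2^2\le3\kappa^4+\kappa^6+1\le5\kappa^6,
\qquad\text{and hence}\qquad
\mathbb E\|\hat{\mathbb E}Z-\mathbb EZ\|_2^2\le\frac{5\kappa^6}{n}.
$$

By Markov's inequality, a batch is inaccurate with probability at most $1/4$ once $n\ge20\kappa^6/(\rho\,\pi_{\min})^2$. Since $b\le8\log(2/\delta)$, condition (6) guarantees this for a large enough absolute constant $c$.

By Hoeffding's inequality with $t=1/4$, the probability that at least half the batches are inaccurate is at most $e^{-b/8}\le\delta$. Outside this event, more than half of the estimates satisfy (7), and so their median is within $\epsilon$ of $\tilde R$. □

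### Proof of Lemma 3.1

Let $P'_{vw},K'_v,B'_j,G'$ be defined like $P_{vw},K_v,B_j,G$, but with $z$ in place of $h$. Accuracy gives $\|P'_{vw}-D\|_F\le\rho\,\pi_{\min}$, so $P'_{vw}$ is invertible and its inverse has norm at most $2/\pi_{\min}$. Hence $P_{vw}=M_vP'_{vw}M_w^\top$ is invertible too. Substituting $h_v=M_vz_v$ into (4) gives the exact identities

$$
K_v=M_1K'_vM_v^{-1},\qquad 
B_i=M_2\Big(\sum_j(M_1)_{ij}B'_j\Big)M_2^{-1},\qquad 
G=M_1G'M_1^\top. \tag{8}
$$

**The matrices $K'_v$ and $G'$ are close to $I$.** Let $P'$ be any of the $P'_{vw}$. If $S$ and $N$ are matrices with $\|N\|\le1$ and $\|S-ND\|_F\le\rho\,\pi_{\min}$, then

$$
\|S(P')^{-1}-N\|_F=\big\|\big((S-ND)+N(D-P')\big)(P')^{-1}\big\|_F\le4\rho. \tag{9}
$$

Taking $N=I$ and $S=P'_{13}$ or $P'_{12}$ shows that $\|K'_v-I\|\le4\rho$ for every $v$.

Next, let $N$ be the $k^2\times k$ matrix obtained by stacking the blocks $e_je_j^\top$, and let $S$ stack the blocks $\hat{\mathbb E}[(z_1)_jz_2z_3^\top]$. Then $N^\top N=I$, and $ND$ stacks the slices of $T$, so (9) applies. It says that $B'_j=e_je_j^\top+\Delta_j$ with $\sum_j\|\Delta_j\|_F^2\le16\rho^2$. Expanding the trace,

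$$
(G'-I)_{jl}=(\Delta_l)_{jj}+(\Delta_j)_{ll}+\operatorname{tr}(\Delta_j\Delta_l).
$$

Since $|\operatorname{tr}(\Delta_j\Delta_l)|\le\|\Delta_j\|_F\|\Delta_l\|_F$, we obtain

$$
\|G'-I\|_F\le4\rho+4\rho+16\rho^2\le9\rho<\tfrac12 .
$$

As $G'$ is symmetric, it is positive definite, and by (8) so is $G$.

**Choosing $U$.** Put $V_v=G^{-1/2}M_1K'_v$. By (8), we have $a_v=V_vz_v$ and $V_1^\top V_1=(G')^{-1}$. Each singular value of $V_1$ therefore has the form $(1+t)^{-1/2}$ with $|t|\le9\rho<\frac12$, and in this range $|(1+t)^{-1/2}-1|\le|t|$. Replacing every singular value by 1 in a singular value decomposition of $V_1$ gives an orthogonal $U$ with $\|V_1-U\|\le9\rho$. Finally, since $V_v=V_1K_v'$,

$$
\|V_v-U\|\le\|V_1\|\,\|K'_v-I\|+\|V_1-U\|\le\tfrac32\cdot4\rho+9\rho=15\rho. \qquad\square
$$

## 4. Discussion

The minimum over permutations enters the definition of $\tilde R$ because unlabeled data cannot reveal the names of the classes. It also makes the short proof possible. Enlarging the search from permutations to the rotation-invariant set in (3) leaves the optimal value unchanged, so the basis $u_1,\dots,u_k$ never has to be found.

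Our argument concerns the risk estimation theorem only. The conference version of that work (Steinhardt & Liang, 2016b) also states the recovery of $M_v$ and $\pi$, and the learning algorithms in both versions use the recovered parameters. We have not reproved those results, and we do not claim that the exponents in (6) are optimal.

**Open question.** Can the maximizer of (3) be used to estimate the gradient of the risk, with the same dependence on the gap between the two best permutations as in Theorem 3.1 of Steinhardt & Liang (2016a)?

**Open question.** A rare class contributes little to the risk, although its parameters are hard to estimate. Can the dependence on $\pi_{\min}$ be removed from (6) while keeping the rate $1/\epsilon^2$?

## A. Details of Computing $\Phi$

Forming $\hat C$ from a batch takes $O(nk^3+k^4)$ arithmetic operations and one $k\times k$ inverse square root.

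The program (3) has $k$ semidefinite blocks of size $k$. Within the affine space cut out by its equality constraints, its feasible set contains the Frobenius ball of radius $1/k$ about $(I/k,\dots,I/k)$, and lies in the ball of radius $\sqrt k$ about the same point. The ellipsoid method (Grötschel et al., 1988) therefore computes $\Phi(\hat C)$ to additive error $\gamma$ in time polynomial in $k$ and $\log(2+\|\hat C\|_F/\gamma)$.

The error bound in (7) is at most $\frac{148}{150}\epsilon$, so solving to accuracy $\gamma=\epsilon/100$ preserves Theorem 2.3.
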